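# The Label Cost of Adversarial Collective Classification

Claude

*Autonomous unpublished manuscript*

# *Abstract*

A collective classifier relies on links and attributes that an adversary may be able to rewrite. Known defenses either optimize a robust surrogate loss or are tailored to one random graph model. We determine what it costs, in an arbitrary relational model, to recover the accuracy of the best classifier on unattacked data. If the adversary changes $D$ links or attributes of bounded weight, then $O(D/\eta^3)$ randomly chosen labels suffice to come within $\eta$ of the clean Bayes error. The bound holds for any fixed number of classes, requires no associativity, and is independent of the size and structure of the network. The adversary may know every true label and which ones the classifier will see. The classifier solves one convex program. The cubic dependence on $1/\eta$ is optimal, even for link changes in two-class pairwise Markov networks. When the adversary does not know the hidden labels, the cost is $\Theta(D/\eta^2)$ instead.

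# Chapter 1

# Introduction

Collective classification predicts the labels of linked objects together, so that evidence about one object informs the others [1]. A web page can be judged by the pages that point to it, and an auction account by its trading partners. The same dependence creates a weakness. A few forged links can influence many predictions, including those of objects that the forger never touched.

Torkamani and Lowd [2] brought adversarial learning to this setting. They trained associative Markov networks (AMNs) [3] against an adversary who changes a fixed number of attributes, using a convex quadratic program. In their experiments the error of an undefended AMN could jump abruptly under attack, while robustness cost little accuracy. They left open attacks on links, non-associative models, and semi-supervised problems. Behind these lies a more basic question: how much of the accuracy gained from relational information can be kept once that information is under attack?

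Later work gives partial answers. Zhou and Vorobeychik [4] derived a convex upper bound on the AMN training loss under link attacks. Certification methods identify predictions of a given classifier that an attack cannot change [5, 6]. Neither approach compares the result with the best accuracy available on clean data. Such comparisons are known for stochastic block models [7, 8, 9]. The strongest is due to Hopkins et al. [10], who attain near-optimal accuracy in the sparse two-community model when a small fraction of the links is corrupted. These proofs use the specific structure of the random graph.

We answer the question for all relational models at once. Without trusted information there is no general guarantee, because a single link may carry all the evidence about a large group of objects. We therefore give the classifier a random sample of true labels and ask how large it must be for the error under attack to be within $\eta$ of the clean Bayes error. For $D$ changes of bounded weight, the worst-case answer is as follows.

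| Adversary | Labels necessary and sufficient |
|---|---|
| Sees the links, attributes and labeled sample | $\Theta(D/\eta^2)$ |
| Also sees the hidden labels | $\Theta(D/\eta^3)$ |

The second line is our main result. The obvious defense tries every way of undoing $D$ changes and validates each on the labeled sample. On $N$ objects its guarantee requires order $D\log N/\eta^2$ labels, which is more than the number of objects when $D$ is proportional to $N$. Our bound has no dependence on $N$, and our lower bound shows that one more factor of $1/\eta$ is exactly the price of removing it.

Chapter 2 gives the background and definitions. Chapter 3 presents the classifier and its guarantees. Chapter 4 contains the lower bounds, an application to semi-supervised classification, and the conclusion. The remaining proofs are in Appendix A.

# Chapter 2

# Background

## 2.1 Relational learning

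There are $N$ objects with labels $Y\in\{1,\dots,K\}^N$, where $K\ge2$. The *context* $G$ is a discrete random variable containing everything that is normally observed: links, attributes, and any labels known in advance. The joint distribution $P$ of $(Y,G)$ is arbitrary.

The classifier has a model $Q(y\mid G)$. A standard example is

$$Q(y\mid G)\propto\exp\Big(\sum_{i,j,k}w_j^k\,x_{ij}\,\mathbf 1[y_i=k]+\sum_{(i,j)\in E,\,k}w_e^k\,\mathbf 1[y_i=y_j=k]\Big),\tag{2.1}$$

where $x_{ij}$ are binary attributes and $E$ is the set of links. This is an AMN when $w_e^k\ge0$. We allow any model, including general Markov logic networks [11]. The model need not be exact. Its *model error* is

$$\mathbb E\,\mathrm{KL}\big(P(\cdot\mid G)\,\|\,Q(\cdot\mid G)\big).$$

A *prediction* $g$ assigns a probability vector $g_i\in\mathbb R^K$ to each object, from which a label is drawn. We identify label $k$ with the unit vector $e_k$ and write

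$$\langle g,y\rangle=\frac1N\sum_i g_i\cdot y_i,\qquad \Delta(y,g)=1-\langle g,y\rangle .$$

Thus $\Delta$ is the expected fraction of misclassified objects. The *error* of a classifier is $\mathbb E\,\Delta(Y,g)$. The *clean Bayes error* $B$ is the smallest error, under $P$, of any classifier that sees the unattacked $G$.

A *labeled sample* of size $m$ consists of $m$ objects together with their true labels. The objects are drawn uniformly with replacement, independently of $(Y,G)$.

## 2.2 Adversarial machine learning

The adversary replaces $G$ by a context $G'$. The classifier sees $G'$ and the labeled sample, which is not altered. We measure an attack by its effect on the model's score. It has *weight at most $W$* if, almost surely,

$$Q(y\mid G')\propto Q(y\mid G)\,e^{f(y)}\quad\text{for some $f$ with }\max f-\min f\le W.\tag{2.2}$$

If the weights in (2.1) lie in $[-w,w]$, then any $D$ link insertions, link deletions and attribute flips have total weight at most $2wD$. In a sparse block model with link probabilities $c_{kl}/N$, for constants $c_{kl}>0$, each link change has weight at most $\log(\max c_{kl}/\min c_{kl})+o(1)$.

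A *label-aware* adversary may choose $G'$ using $Y$, $G$ and the labeled sample. Our upper bound even lets it see the classifier's random choices. The adversary of [2] also uses the true labels. A *label-blind* adversary chooses $G'$ using only $G$, the labeled sample and its own randomness.

The use of a small trusted sample follows the semi-verified model of Charikar et al. [12]. Bressan et al. [13] study label queries on graphs under a different corruption model, and Hopkins and Li [14] study robust posterior inference on broadcast trees.

Several of our tools are borrowed. The loss (3.1) below is a softmax-margin loss [15]. It is also the entropic risk of robust decision theory [16, 17], which has been applied to network models in [18]. Stopping after a random number of observations comes from the pinning lemma [19, 20]. The change of measure in Lemma 2 is related to information-theoretic proofs of posterior contraction [21]. We combine these to control how strongly *any* bounded reweighting of a posterior can point away from the true labels, without a union bound over attacks.

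# Chapter 3

# Convex Classification with a Labeled Sample

For a distribution $\pi$ over labelings and $\beta>0$, define

$$F_\pi(g)=\frac1\beta\log\sum_y\pi(y)\,e^{\beta\Delta(y,g)}.\tag{3.1}$$

Let $H(g)$ be the average entropy of the vectors $g_i$. Our classifiers solve the convex program

$$\min_g\;F_\pi(g)-\gamma H(g).\tag{3.2}$$

Let $\pi$ and $\pi'$ be the results of conditioning $Q(\cdot\mid G)$ and $Q(\cdot\mid G')$ on the same observations. By (2.2),

$$e^{-W}\pi\le\pi'\le e^W\pi,\tag{3.3}$$

so an attack changes the objective by at most $W/\beta$.

Against a label-blind adversary this nearly finishes the argument, because the objective bounds the expected error. A label-aware adversary is harder. Many predictions are almost optimal for (3.2), and it can steer the solution toward one that happens to be wrong on the actual $Y$. The following procedure limits this steering.

**The classifier.** Given $m$ and $W$, set

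$$x=\Big(\frac m{KW}\Big)^{1/3},\qquad T=\lfloor2x\rfloor,\qquad\beta=\frac m{2TK^2}.$$

We assume $x\ge4$, since otherwise the guarantee below is vacuous.

1. Keep the first $\lceil m/2\rceil$ labeled examples as they are.
2. Turn each remaining example $(i,Y_i)$ into a *comparison* $(i,k,l,o)$. The pair $k<l$ is uniformly random. The outcome $o$ is $+1$ if $Y_i=k$, is $-1$ if $Y_i=l$, and is a fair random sign otherwise.
3. Deal the comparisons into batches $1,\dots,T$ whose sizes are independent Poisson variables with mean $\beta\binom K2$. If the comparisons run out, output any prediction.
4. Draw $t\in\{1,\dots,T\}$ with probability proportional to $t+1$. Condition $Q(\cdot\mid G')$ on the kept examples and on batches $t,\dots,T$. Output the solution of (3.2) for this distribution, with $\gamma=4/t$.

*Theorem* 1. Let $W\ge1$, and suppose that the model error is at most $W$. Against every label-aware attack of weight at most $W$, this classifier has error at most

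$$B+27K\Big(\frac{KW}m\Big)^{1/3}.$$

*Proof Sketch.* We compare the attacked solution with the clean solution computed from one batch fewer. Their difference in accuracy has two main parts. One is a Bregman divergence between the corresponding marginals. The other is the correlation between the change in marginals and the true labels, and this is the part that the adversary can aim.

A labeling that is negatively correlated with $Y$ tends to explain the extra batch badly. The Poisson batch size makes this an exact identity, and the pairwise comparisons make it measure precisely the correlation we need. As a result, both parts together are controlled by $W/\beta$ and the improvement in the clean optimum caused by that batch.

The improvement may be large for some batches, but a large improvement also raises the accuracy at all later stages. With the probabilities and the values of $\gamma$ in step 4, these two effects cancel. What remains is $O(TW/\beta+K/T)$. □

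*Theorem* 2. Let $W>0$, and suppose that the model error is at most $W$. Condition $Q(\cdot\mid G')$ on all $m$ examples, and solve (3.2) with $\gamma=0$ and $\beta=\sqrt{32Wm}$. Against every label-blind attack of weight at most $W$, the error is at most $B+\sqrt{2W/m}$.

Because model error is allowed, the weights need not be known. If one of $M$ candidate models is correct, their uniform mixture has model error at most $\log M$. An attack of weight $W$ for every candidate has weight at most $2W$ for the mixture. Both theorems then apply with $\max(2W,\log M)$ in place of $W$.

The labeled examples, the comparisons and the factor $e^{\beta\Delta}$ add only single-object potentials. A gradient of $F_\pi$ therefore takes one call to marginal inference on the observed network. This is also the method's main limitation: marginal inference is intractable in general, and we do not claim a polynomial running time for every model.

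# Chapter 4

# Results and Conclusion

## 4.1 Optimality and consequences

### 4.1.1 Lower bounds

Both exponents are optimal, even when only links are attacked.

*Theorem* 3. There is a constant $c_0>0$ such that the following holds for every $\eta\in(0,1/40]$ and all $D\ge D_0(\eta)$. In each case below, there is a two-class pairwise Markov network with zero model error, and an adversary that changes at most $D$ links, each of weight at most $3$, for which every classifier has error greater than $B+\eta$.

(a) The adversary is label-aware and $m\le c_0D/\eta^3$.

(b) The adversary is label-blind and $m\le c_0D/\eta^2$.

Both networks have $O_\eta(D)$ objects.

In (a), the network holds about $1/\eta^2$ weak sources of evidence about the same objects. The adversary rewires one source so that it cancels all the others, while the observed graph keeps essentially its original distribution. The labeled sample then says almost nothing beyond the labels it directly reveals.

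### 4.1.2 Semi-supervised classification

When a constant fraction of the objects is already labeled, the classifier can reserve a small part of those labels for its defense.

Take any sequence of exact models with $K$ fixed and $N\to\infty$, in which each link or attribute change has weight at most a constant $w$. Let $B_N(\alpha)$ be the clean Bayes error given $G$ and a labeled sample of size $\lceil\alpha N\rceil$. Let $B_N(\alpha,\varepsilon)$ be the smallest error that can be guaranteed, with the same sample, against a label-aware adversary making $\varepsilon N$ changes.

*Corollary* 1. For all but countably many $\alpha>0$,

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}B_N(\alpha,\varepsilon)=\limsup_{N\to\infty}B_N(\alpha).$$

*Proof.* Write $b(\alpha)$ for the right side. The left side is at least $b(\alpha)$, because the adversary may do nothing. For $0<\delta<\alpha$, move the first $\lceil(\alpha-\delta)N\rceil$ examples into the context and apply Theorem 1 with the rest. This gives

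$$\limsup_N B_N(\alpha,\varepsilon)\le b(\alpha-\delta)+27K(Kw\varepsilon/\delta)^{1/3}.$$

Let $\varepsilon\to0$ and then $\delta\to0$. Since $b$ is monotone, it is continuous at all but countably many points. □

The corollary covers model (2.1) with bounded weights on any sequence of graphs. It also covers sparse block models with any number of communities and any positive link rates, on either side of their computational thresholds. It does not subsume [10], whose algorithm is efficient and needs no labels.

## 4.2 Conclusion

We have determined the worst-case number of random labels needed to undo an attack on a collective classifier. It is linear in the size of the attack and independent of the size of the network. It grows as $\eta^{-2}$ when the adversary cannot see the hidden labels and as $\eta^{-3}$ when it can. Link attacks, attribute attacks and non-associative models are all handled by the same convex program.

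Two questions remain. We have not optimized the dependence on $K$. Also, if the adversary knows the labels but the sample is drawn after the attack, our results place the cost between $D/\eta^2$ and $D/\eta^3$ without determining it.

# Appendix A

# Proofs of theorems

We write $\nu(f)$ for the expectation of $f$ under $\nu$. We use the Gibbs variational inequality

$$\nu(f)\le\mathrm{KL}(\nu\|\mu)+\log\mu(e^f).\tag{A.1}$$

Let $\pi^*$ and $\pi$ be the posteriors under $P$ and $Q$, given the clean $G$ and some labeled examples and comparisons. These observations have the same likelihood under $P$ and $Q$. By the chain rule, $\mathbb E\,\mathrm{KL}(\pi^*\|\pi)$ is at most the model error, hence at most $W$. If $g$ is conditionally independent of $Y$ given $G$ and the observations, then (A.1) yields

$$\mathbb E\,\Delta(Y,g)\le\mathbb E\,F_\pi(g)+W/\beta.\tag{A.2}$$

*Lemma* 1. Let $g^*$ be the Bayes prediction from $G$, and let $\pi$ be $Q(\cdot\mid G)$ conditioned on $m_1$ labeled examples. Then

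$$\mathbb E\,F_\pi(g^*)\le B+\frac\beta{8m_1}+\frac W\beta.$$

*Proof.* Let $\hat\Delta$ be the average loss of $g^*$ on the examples, so that $\mathbb E\hat\Delta=B$. Fix $G$, and suppose for the moment that the labeling $y$ is drawn from $Q(\cdot\mid G)$. Hoeffding's lemma, applied for each $y$, gives

$$\mathbb E_Q\,e^{\beta(F_\pi(g^*)-\hat\Delta)}=\mathbb E_Q\,e^{\beta(\Delta(y,g^*)-\hat\Delta)}\le e^{\beta^2/(8m_1)}.$$

Apply (A.1) to the laws of the sample under $P$ and $Q$. Their divergence, averaged over $G$, is at most $W$. □

*Proof of Theorem 2.* Let $g'$ be the output and $\pi$ the clean posterior. By (3.3), $F_\pi(g')\le F_\pi(g^*)+2W/\beta$. The attack is label-blind, so (A.2) applies to $g'$. With Lemma 1, the error is at most

$$B+\frac\beta{8m}+\frac{4W}\beta=B+\sqrt{2W/m}.\qquad\square$$

## The label-aware upper bound

**The dual program.** For $\gamma>0$, let

$$\psi(q)=\gamma\log\sum_k e^{q_k/\gamma},\qquad\Psi(p)=\frac1N\sum_i\psi(p_i).$$

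Then $\Psi(p)=\max_g[\langle g,p\rangle+\gamma H(g)]$. Write $p^\nu$ for the marginals of a distribution $\nu$, and define

$$\Phi_\pi(\nu)=\Psi(p^\nu)+\frac1\beta\mathrm{KL}(\nu\|\pi),\qquad J_\gamma(\pi)=\min_\nu\Phi_\pi(\nu).$$

The minimax theorem gives

$$J_\gamma(\pi)=\max_g\,[\,1-F_\pi(g)+\gamma H(g)\,].\tag{A.3}$$

In particular, $J_\gamma$ is nondecreasing in $\gamma$ and is at most $1+\gamma\log K$. The solution $g$ of (3.2), the minimizer $\mu$ of $\Phi_\pi$, and its marginals $p$ satisfy the saddle-point conditions

$$\mu(y)\propto\pi(y)\,e^{-\beta\langle g,y\rangle},\qquad g_{ik}=e^{(p_{ik}-\psi(p_i))/\gamma}.\tag{A.4}$$

**The stages.** We first analyze the classifier as if it had an unlimited supply of comparisons. For $0\le t\le T$, let $\pi_t$ be the clean model $Q(\cdot\mid G)$ conditioned on the kept examples and on batches $t+1,\dots,T$. Put $\gamma_t=4/t$ for $t\ge1$ and $\gamma_0=4$. Define

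$$j_t=\mathbb E\,J_{\gamma_t}(\pi_t),\qquad d_t=j_{t-1}-j_t+3W/\beta.$$

For the next two lemmas, fix $t\ge1$ and write $\gamma=\gamma_t$, $\pi=\pi_t$ and $\pi^+=\pi_{t-1}$. Let $(g,\mu,p)$ be the optimal triple for $\pi$. Let $(g',\nu,p')$ be the optimal triple for the attacked version of $\pi^+$, with the same $\gamma$. Thus $g'$ is the output when the classifier draws $t$. Define

$$\rho_i=\psi(p_i')-\psi(p_i)-g_i\cdot(p_i'-p_i)\ge0,\qquad\rho=\frac1N\sum_i\rho_i,$$

$$M_i=\operatorname{diag}(g_i)-g_ig_i^{\top},\qquad R(y)=\frac1N\sum_i(Y_i-p_i)^{\top}M_i\,(y_i-p_i).$$

The function $R$ depends on the true labels, but not on batch $t$ or on the attack.

*Lemma* 2. $\mathbb E[\rho-\nu(R)]\le d_t$ and $\mathbb E\rho\le d_t$. In particular, $d_t\ge0$.

*Proof.* For $q\in\mathbb R^K$, write $a_{kl}(q)=q_k-q_l$. The likelihood of the outcomes in batch $t$ is

$$\ell(y)=\prod_{(i,k,l,o)}\frac{1+o\,a_{kl}(y_i)}2,$$

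and $\pi^+=\pi\ell/\pi(\ell)$.

*Step 1: removing the attack.* By (3.3) and the optimality of $\nu$,

$$\Phi_{\pi^+}(\nu)\le J_\gamma(\pi^+)+2W/\beta.$$

By (A.4), $\nu(\log(\mu/\pi))=\mathrm{KL}(\mu\|\pi)-\beta\langle g,p'-p\rangle$. Expanding $\mathrm{KL}(\nu\|\pi^+)$ therefore gives the identity

$$\Phi_{\pi^+}(\nu)-J_\gamma(\pi)=\rho+\frac1\beta\big[\mathrm{KL}(\nu\|\mu)-\nu(\log\ell)+\log\pi(\ell)\big].$$

Apply (A.1) with $f=\log\ell-\beta R$, and combine it with these two displays:

$$\rho-\nu(R)\le J_\gamma(\pi^+)-J_\gamma(\pi)+\frac{2W}\beta+\frac1\beta\log\frac{\mu(\ell e^{-\beta R})}{\pi(\ell)}.\tag{A.5}$$

The right side does not involve the attack. Since $\gamma_t\le\gamma_{t-1}$, we have $\mathbb EJ_\gamma(\pi^+)\le j_{t-1}$. It remains to show that the logarithm has expectation at most $W$.

*Step 2: splitting the batch.* Let $\mathcal F$ denote $G$ and the observations used in $\pi$. These determine $g$, $\mu$ and $p$. For the analysis only, mark each comparison $(i,k,l,o)$ of batch $t$ independently with probability

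$$g_{ik}\,g_{il}\,(1-b_{ikl}^2),\qquad\text{where }b_{ikl}=a_{kl}(p_i).$$

Factor $\ell=\ell_1\ell_0$ into its marked and unmarked parts, and put

$$r=\prod_{\text{marked}}\frac{1+o\,b_{ikl}}2.$$

Given $(\mathcal F,Y)$, the batch is a Poisson process in which $(i,k,l,o)$ has intensity $(\beta/N)(1+o\,a_{kl}(Y_i))/2$. Its marked and unmarked parts are therefore independent Poisson processes.

If a random sign $o$ has mean $a$ and $|b|<1$, then

$$\mathbb E\,\frac{1+oa'}{1+ob}=1+\frac{(a-b)(a'-b)}{1-b^2}.$$

The product formula for Poisson processes now shows that, for each $y$ in the support of $\mu$,

$$\mathbb E\Big[\frac{\ell_1(y)}r\,\Big|\,\mathcal F,Y\Big]=\exp\Big(\frac\beta N\sum_i\sum_{k<l}g_{ik}g_{il}\,a_{kl}(Y_i-p_i)\,a_{kl}(y_i-p_i)\Big)=e^{\beta R(y)}.\tag{A.6}$$

The last equality uses $M_i=\sum_{k<l}g_{ik}g_{il}(e_k-e_l)(e_k-e_l)^{\top}$. Triples with $|b_{ikl}|=1$ are never marked. They also contribute zero to the sum, since then $y_i=p_i$ on the support of $\mu$.

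*Step 3: three likelihood ratios.* Let $\pi^*$ be the true posterior given $\mathcal F$, and write

$$\frac{\mu(\ell e^{-\beta R})}{\pi(\ell)}=\frac{\mu(\ell_0\ell_1e^{-\beta R})}{r\,\mu(\ell_0)}\cdot\frac{r\,\mu(\ell_0)}{\pi^*(\ell)}\cdot\frac{\pi^*(\ell)}{\pi(\ell)}.$$

All denominators are positive almost surely. By (A.6), the first ratio has mean one given $\mathcal F$, $Y$ and the unmarked comparisons. Its expected logarithm is thus at most zero.

For the other two ratios, condition on $\mathcal F$, on the triples $(i,k,l)$ in the batch, and on the marks. The triples and marks are independent of $Y$ given $\mathcal F$, so $\pi^*(\ell)$ is the true probability of the outcomes. The quantity $r\,\mu(\ell_0)$ is another probability mass function on those outcomes. Hence the second ratio has expected logarithm at most zero. By data processing, the third has expected logarithm at most $\mathbb E\,\mathrm{KL}(\pi^*\|\pi)\le W$.

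This proves the first claim. For the second, repeat the argument with $R$ replaced by zero and no comparison marked. □

*Lemma* 3. The accuracy $A_t=\mathbb E\langle g',Y\rangle$ satisfies

$$A_t\ge j_t-\frac{2d_t}\gamma-2K\gamma-\frac W\beta.$$

*Proof.* If $K\gamma\ge1$, the right side is at most zero, because $d_t\ge0$ and $j_t\le1+\gamma\log K\le2K\gamma$. So assume $K\gamma<1$.

Put $v_i=p_i'-p_i$. By (A.4),

$$\gamma\log(g'_{ik}/g_{ik})=v_{ik}-g_i\cdot v_i-\rho_i.\tag{A.7}$$

Since $e^s\ge1+s$ and $(M_iv_i)_k=g_{ik}(v_{ik}-g_i\cdot v_i)$, it follows that

$$g_i'\cdot Y_i\ge g_i\cdot Y_i+\frac1\gamma\big(Y_i^{\top}M_iv_i-\rho_i\big).\tag{A.8}$$

We next replace $Y_i$ by $Y_i-p_i$ in the bilinear term. The entries of $M_iv_i$ sum to zero, and $p_{ik}=\gamma\log g_{ik}+\psi(p_i)$. Also, (A.7) gives $v_{ik}-g_i\cdot v_i\le\gamma\log(1/g_{ik})+\rho_i$. Therefore

$$\begin{aligned}
\frac1\gamma\,p_i^{\top}M_iv_i&=\sum_kg_{ik}\log g_{ik}\,(v_{ik}-g_i\cdot v_i)\\
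&\ge-\gamma\sum_kg_{ik}\log^2g_{ik}-\rho_i\log K\\
&\ge-\gamma K-\rho_i\log K.
\end{aligned}$$

Insert this into (A.8) and average over $i$:

$$\langle g',Y\rangle\ge\langle g,Y\rangle-\frac{\rho-\nu(R)}\gamma-\gamma K-\rho\log K.$$

The prediction $g$ is determined by $\mathcal F$, so (A.2) and (A.3) give

$$\mathbb E\langle g,Y\rangle\ge j_t-\gamma\log K-W/\beta.$$

Now take expectations, apply Lemma 2, and use $\log K\le K<1/\gamma$. □

*Proof of Theorem 1.* With $\gamma_t=4/t$, Lemma 3 becomes

$$A_t\ge\frac{(t+2)j_t-t\,j_{t-1}}2-\Big(\frac{3t}2+1\Big)\frac W\beta-\frac{8K}t.$$

Multiply by $t+1$ and sum over $1\le t\le T$. Let $Z=(T+1)(T+2)/2$. The first terms telescope to $Zj_T-j_0$. We also have $\sum_t t(t+1)=2TZ/3$ and $j_0\le1+4\log K\le16K$. Hence

$$\sum_{t=1}^T(t+1)A_t\ge Zj_T-Z(T+1)\frac W\beta-16K(T+1).$$

The classifier's accuracy is this sum divided by $Z-1$. The sum is nonnegative, so the accuracy is at least

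$$j_T-(T+1)\frac W\beta-\frac{32K}{T+2}.$$

By (A.3) and Lemma 1, $j_T\ge1-B-\beta/(4m)-W/\beta$.

The total batch size is Poisson with mean $T\beta\binom K2\le m/4$. By Chebyshev's inequality, the comparisons run out with probability at most $4/m$. The error of the actual classifier therefore exceeds $B$ by at most

$$(T+2)\frac W\beta+\frac{32K}{T+2}+\frac\beta{4m}+\frac4m.$$

For $x\ge4$, these four terms are at most $10K/x$, $16K/x$, $1/x$ and $1/x$. Their sum is at most $27K/x$. □

## The lower bounds

From now on the two labels are $\pm1$. The next lemma lets one source of evidence cancel all the others without being noticed.

*Lemma* 4. Let $L\ge1$ and $\theta=1/(4L)$. Let $y$ be a uniform sign. Given $y$, let $z_1,\dots,z_L$ be independent signs with mean $\theta y$.

(i) The Bayes error for predicting $y$ from $z$ is at most $\frac12-\frac1{16\sqrt L}$.

(ii) For each $u\in\{1,\dots,L\}$ there is a rule for resampling $z_u$, given $y$ and the other coordinates, that preserves the distribution of $z$. If $u$ is uniformly random, the resulting $z$ is independent of $y$.

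*Proof.* Write $z_A=\prod_{l\in A}z_l$. The joint law of $(y,z)$ is $(q(z)+y\,d(z))/2$, where

$$q(z)=2^{-L}\sum_{|A|\text{ even}}\theta^{|A|}z_A,\qquad d(z)=2^{-L}\sum_{|A|\text{ odd}}\theta^{|A|}z_A.$$

(i) The Bayes error is $\frac12-\frac12\sum_z|d(z)|$. For uniform $z$, the second and fourth moments give $\mathbb E|\sum_lz_l|\ge\sqrt{L/3}$. The terms of $2^Ld$ of degree at least three have total $L^2$ norm at most $(L\theta^2)^{3/2}$. Since $L\theta^2\le1/16$,

$$\sum_z|d(z)|\ge\theta\sqrt L\Big(\frac1{\sqrt3}-\frac1{16}\Big)\ge\frac1{8\sqrt L}.$$

(ii) Define

$$d_u(z)=d(z)-2^{-L}\sum_{|A|\text{ odd},\ u\in A}\frac L{|A|}\,\theta^{|A|}z_A.$$

Because $\frac La\binom{L-1}{a-1}=\binom La$, we have

$$2^L|d_u(z)|\le2\sinh(1/4)<2-\cosh(1/4)\le2^Lq(z).$$

So $(q+y\,d_u)/2$ is a probability distribution, and its $z$-marginal is $q$. The difference $d_u-d$ is odd in $z_u$, so the law of $y$ and the other coordinates is unchanged. This distribution can therefore be produced by resampling $z_u$ alone. Finally, $\sum_ud_u=0$, which gives the independence. □

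*Proof of Theorem 3(a).* Let $L=\lfloor(40\eta)^{-2}\rfloor$ and $\theta=1/(4L)$. We choose a large integer $c$ and then a large integer $r$, both depending only on $\eta$. Below, $o(1)$ denotes terms that these choices make arbitrarily small, uniformly in $D$. Put $n=c/\theta^2=16L^2c$. The network consists of $b=\lfloor D/(4c)\rfloor$ independent blocks.

*One block.* A block contains three kinds of objects.

- There are $n$ *cores*, with labels $y\in\{\pm1\}^n$. Each core is a group of $r$ objects constrained to share a label.
- There are $2c$ *anchors*, whose labels are fixed to $+1$.
- There is one *hub* for each $l\in\{1,\dots,L\}$ and $z\in\{\pm1\}^n$. Let $h_{l,z}\in\{0,1\}$ indicate that its label is $+1$.

The function $s(z,y)=\sum_i\log(1+\theta z_iy_i)$ is affine in $y$. Give the block the pairwise score

$$\sum_{l,z}h_{l,z}\big(s(z,y)-c+\deg(l,z)\big),$$

where $\deg(l,z)$ counts the links from that hub to the anchors. Each such link has weight one.

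A context is specified by vectors $z^1,\dots,z^L$. Hub $(l,z^l)$ is linked to all $2c$ anchors, and the other hubs to none. The product $\prod_z(1+e^{s(z,y)-c})$ does not depend on $y$, by symmetry. Summing out the hubs therefore leaves a distribution on $y$ proportional to $\prod_l\phi(z^l,y)$, where

$$\phi(z,y)=\frac{e^{-c}+e^{s(z,y)}}{1+e^{s(z,y)-c}}.$$

To define $P$, draw $y$ uniformly. Draw each $z^l$ independently with probability proportional to $\phi(z^l,y)$, and then draw the hub labels from the network's conditional distribution. Since $\sum_z\phi(z,y)$ does not depend on $y$, the network is exactly the posterior given the context.

*Reduction to independent coordinates.* Call $2^{-n}e^{s(z,y)}$ the *ideal law* of $z$ given $y$. Its coordinates are independent with means $\theta y_i$. Under this law, $s$ is a sum of $n$ independent bounded terms, each with mean at most $\log(1+\theta^2)<\theta^2$. Hence $s-c\to-\infty$ in probability as $c\to\infty$, and

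$$2^{-n}\sum_z|\phi-e^s|\le e^{-c}+\mathbb E_{\rm ideal}\frac{e^{s-c}}{1+e^{s-c}}=o(1).$$

So within one block, the law of $(y,z^1,\dots,z^L)$ is within $o(1)$ of the ideal law in total variation. We may compute the error on that block under the ideal law. Hubs and anchors form an $o(1)$ fraction of the objects, so Lemma 4(i) gives

$$B\le\frac12-\frac1{16\sqrt L}+o(1).$$

*The attack.* In each block, the adversary picks a uniform index $u$. For every core $i$ that contains no sampled object, it independently resamples $z_i^u$ as in Lemma 4(ii). It then moves the anchor links from the old hub $(u,z^u)$ to the new one. This changes at most $4c$ links per block, and at most $D$ in total.

Suppose $m\le bcL^{3/2}$. The expected fraction of blocks in which a hub is sampled is then $o(1)$. Condition on the sampled positions, which leaves the blocks independent, and consider a block with no sampled hub.

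Under the ideal law, the cores are independent given $u$. A sampled core keeps its original joint law of label and evidence. An unsampled core shows only $(z_i^1,\dots,z_i^L)$, whose law is $q$ for every $u$. The observations thus have the same distribution for every $u$, so $u$ remains uniform after they are seen. For an unsampled core, it follows that

$$\mathbb E[y_i\mid\text{observations}]=\frac1L\sum_u\frac{d_u(z_i^1,\dots,z_i^L)}{q(z_i^1,\dots,z_i^L)}=0.$$

At most $m$ of the $bn$ cores are sampled. Every classifier therefore has error at least

$$\frac12\Big(1-\frac m{bn}\Big)-o(1)\ge\frac12-\frac1{32\sqrt L}-o(1)\ge B+\frac1{32\sqrt L}-o(1).$$

This exceeds $B+\eta$, because $1/(32\sqrt L)\ge5\eta/4$. Finally, $bc\ge D/8$ when $D\ge4c$, and $L\ge1/(3200\eta^2)$. Hence $bcL^{3/2}\ge c_0D/\eta^3$ for an absolute constant $c_0$. □

*Proof of Theorem 3(b).* Let $\theta=10\eta$. Take $D$ independent stars, each with a large number $r$ of leaves. Each center has a uniform label $\sigma$, and its leaves have independent labels with mean $\theta\sigma$. A center is linked to an anchor of label $+1$ with probability $3/4$ if $\sigma=+1$, and with probability $1/4$ otherwise. The posterior is an AMN in which these links have weight $\log9<3$.

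Predicting each star from the presence of its anchor link gives $B\le\frac12-\frac\theta4+o(1)$ as $r\to\infty$.

The adversary deletes every anchor link. Suppose $m\le D/(32\theta^2)$. Sampled leaves, and stars with a sampled center, then account for an $o(1)$ expected fraction of the objects.

Consider any other star, with $a$ distinct sampled leaves. The two possible laws of one leaf have divergence $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality,

$$\mathbb E\,\big|\mathbb E[\sigma\mid\text{sample}]\big|\le\theta\sqrt{2a}.$$

The error on an unsampled leaf of that star is thus at least $\frac12-\frac\theta2\cdot\theta\sqrt{2a}$. By concavity, the average of $\theta\sqrt{2a}$ over the stars is at most $\theta\sqrt{2m/D}\le1/4$. Every classifier therefore has error at least

$$\frac12-\frac\theta8-o(1)\ge B+\frac{5\eta}4-o(1),$$

which exceeds $B+\eta$ for large $r$. □

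# Bibliography

[1] P. Sen, G. Namata, M. Bilgic, L. Getoor, B. Gallagher, and T. Eliassi-Rad. Collective classification in network data. *AI Magazine*, 29(3), 2008.

[2] M. Torkamani and D. Lowd. Convex adversarial collective classification. In *ICML*, pages 642–650, 2013. See also M. Torkamani's directed research project report of the same title, University of Oregon, 2013.

[3] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *ICML*, 2004.

[4] K. Zhou and Y. Vorobeychik. Robust collective classification against structural attacks. In *UAI*, pages 250–259, 2020.

[5] A. Bojchevski and S. Günnemann. Certifiable robustness to graph perturbations. In *NeurIPS*, 2019.

[6] L. Gosch, X. Chen, Y. Scholten, and S. Günnemann. Certifying graph neural networks against label and structure poisoning. arXiv:2611.03350, 2026.

[7] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer. Robust recovery for stochastic block models. In *FOCS*, 2021.

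[8] A. Liu and A. Moitra. Minimax rates for robust community detection. In *FOCS*, 2022.

[9] S. Mohanty, P. Raghavendra, and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. In *STOC*, 2024.

[10] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

[11] P. Domingos and D. Lowd. *Markov Logic: An Interface Layer for Artificial Intelligence*. Morgan & Claypool, 2009.

[12] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[13] M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, and S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.

[14] S. B. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768, 2024.

[15] K. Gimpel and N. A. Smith. Softmax-margin CRFs: Training log-linear models with cost functions. In *NAACL*, 2010.

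[16] L. P. Hansen and T. J. Sargent. Robust control and model uncertainty. *American Economic Review*, 91(2), 2001.

[17] J. Watson and C. Holmes. Approximate models and robust decisions. *Statistical Science*, 31(4), 2016.

[18] M. Papamichalis, R. Ruane, S. Lunagomez, and S. Chandna. Decision-theoretic robustness for network models. arXiv:2601.02811, 2026.

[19] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[21] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.
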